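# Lower bounds for error estimation by sign tests in the presence of degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a second-order sufficient condition, the merit function of Hager and Gowda lies locally between two multiples of the primal-dual error, even for degenerate problems. The ratio of the multiples involves a Hoffman constant $H$. We consider all merit functions that can be compared with a threshold in $D$ rounds of $w$ polynomial sign tests of degree at most $w$, with unlimited preprocessing. We construct strictly convex quadratic programs, with $H$ arbitrarily large, on which no such function improves the Hager–Gowda ratio by more than a factor $w^{O(D)}$. Upper bounds in the same model show that the exponent has the right order. When $w$ exceeds a fixed polynomial in $\log H$ and the number of weakly active constraints, we determine, up to a constant factor, the worst-case number of rounds needed for a ratio of 2.

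**Key words.** degenerate optimization – error estimation – merit functions – Hoffman constant – preconditioning – lower bounds

## 1. Introduction

We study how closely a merit function can track the error in an approximate solution of a degenerate optimization problem. If $z_*$ is a local minimizer and $\mathcal M$ is its set of multipliers, the error in a pair $(z,\Lambda)$ is
$$e(z,\Lambda)=\|z-z_*\|+\operatorname{dist}(\Lambda,\mathcal M).$$
Hager and Gowda [5] assume the second-order sufficient condition at one multiplier $\Lambda_*$, with no constraint qualification and no strict complementarity. From the violation of the first-order conditions they build a function $E$ for which
$$c_1e\le E\le c_2e\quad\text{near }(z_*,\Lambda_*),\qquad c_1,c_2>0. \tag{1}$$
The order of this estimate is exact, so what remains to improve in it is the ratio $c_2/c_1$. We call the infimum of this ratio, over all neighborhoods, the *distortion* of $E$. The proof in [5] applies Hoffman's bound [7] to $\mathcal M$, which brings in a constant $H$ that can be arbitrarily large. For linear equations, the analogous loss disappears when the residual is preconditioned. We ask whether a better merit function can also remove $H$.

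Some restriction is needed, since $E=e$ has distortion 1. We allow $E$ to be designed with full knowledge of the problem, and we restrict only its branching. Deciding whether $E\le c$ may take $D$ successive rounds, each of which tests the signs of $w$ polynomials of degree at most $w$. The function of [5] needs two rounds. For a quadratic program, linear preconditioning is free, and a Newton step on the minimum residual costs one round.

For any $D$ and $w$ and any large $H$, we construct a strictly convex quadratic program on which the distortion of the Hager–Gowda function is at most $32H$, while that of every admissible function is at least $H/w^{O(D)}$ (Theorem 1). Both kinds of degeneracy allowed in [5] are needed for this. If the active gradients are independent, or if $\Lambda_*$ is strictly complementary, a linear preconditioner gives distortion 1.

We also prove upper bounds of the same form (Theorem 2 and Corollary 1). Consider problems that satisfy the second-order condition and have at most $p$ weakly active constraints, at most $d$ dependencies among the active gradients, and Hoffman constant at most $H$, where $p,d\ge5$. If $w$ exceeds a fixed polynomial in $p$ and $\log H$, the worst-case number of rounds needed for distortion 2 has the exact order
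$$1+\frac{\min\{\log H,\ \log N\}}{\log w},\qquad N=\sum_{i=0}^{\min\{p,d\}}\binom pi. \tag{2}$$
The upper bounds use unlimited preprocessing. They show that the lower bound is sharp in this model, and they are not proposed as algorithms.

An estimate related to (1) appears in [4]. Later work settled when the usual residual satisfies (1): the condition is noncriticality of the multiplier (see Izmailov and Solodov [8], and [12] for conic extensions). The constants attached to a given residual have been characterized and bounded in [3, 10, 17, 18], and Li, Liu, and You [11] show that Lipschitz constants of parametric quadratic programs are hard to approximate. Mangasarian and Ren [13] compare several residuals for complementarity problems. These results concern particular residuals or solution maps. We know of no earlier lower bound on the distortion of a general class of merit functions.

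Our counting argument is in the spirit of Mulmuley [15] and Telgarsky [19], who obtain depth lower bounds from functions with many breakpoints or oscillations. We use a small description of a polygon with many vertices, adapted from the folding construction of Ben-Tal and Nemirovski [2] and the deformed products of Amenta and Ziegler [1]. Many breakpoints alone obstruct only very accurate evaluation. Here we embed the polygon in a multiplier set so that the oscillation of the error accounts for nearly all of the distortion in (1). The upper bounds use the sampling method for point location of Meiser [14] and Kane, Lovett, and Moran [9]. We finish with a lower bound for the primal error in bound constrained quadratic programs.

## 2. Sign tests and the distance to a polyhedral cone

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones, $\log$ has base 2, and $D\ge1$ and $w\ge8$ are integers.

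A *round* finds the signs ($+$, $0$, or $-$) of at most $w$ real polynomials of degree at most $w$ in a vector of inputs. The polynomials may depend in any way on the results of earlier rounds. A scheme of $D$ rounds partitions the input space into *cells*, one for each outcome. A function $E$ has *type* $(D,w)$ if, for each $c$, the set $\{E\le c\}$ is a union of cells of some scheme of $D$ rounds.

Given a positive integer $\nu$, we call $t\in[0,1]$ a *grid point* if $\nu t$ is an integer, and a *midpoint* if $\nu t-1/2$ is an integer.

**Lemma 1.** *Suppose that $E$ has type $(D,w)$, that $\nu\ge w^{3D}$, and that the components of $u(t)$ are polynomials of degree at most 2. Then $E(u(t'))\le E(u(t))$ for some grid point $t$ and some midpoint $t'$.*

*Proof.* Let $c$ be the largest value of $E(u(t))$ at a grid point, and take a scheme for $\{E\le c\}$. Consider an interval of $t$ on which the earlier rounds have a constant outcome. The polynomials of the next round that do not vanish identically on the curve have at most $2w^2$ roots in total. They split the interval into at most $4w^2+1\le w^3$ intervals of constant outcome, single points included. Hence $[0,1]$ is a union of at most $\nu$ intervals, each mapped into one cell. One of them contains two of the $\nu+1$ grid points, and therefore a midpoint $t'$. For this midpoint, $E(u(t'))\le c$. □

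Next we construct a cone whose projection meets a parabola at the grid points and misses it at the midpoints.

**Proposition 1.** *Let $k\ge2$ and $j\ge1$ be integers, and set*
$$\nu=k^j,\qquad p=j(k+1)+1,\qquad d=2j+3. \tag{3}$$
*There exist a $p\times d$ matrix $S$, a $3\times d$ matrix $C$, a vector $v^\circ$, and a curve $v(t)$ in $\mathbf R^d$ with polynomial components of degree at most 2, with the following properties.*

(a) *$Sv^\circ=\mathbf 1$ and $0<\|Cv^\circ\|\le p/\sqrt2$.*

(b) *If $t$ is a grid point, there is a $v$ with $Sv\ge0$, $Cv=Cv(t)$, and $\|S(v-v(t))\|\le\sqrt p$.*

(c) *If $t$ is a midpoint and $Sv\ge0$, then $\|C(v-v(t))\|\ge1/(4\nu^2)$.*

*Proof.* Write $v=(\tau,a_0,b_0,\dots,a_j,b_j)$ and $Cv=(\tau,a_j,b_j)$. Associate with $v$ the quadratics
$$\pi_i(\theta)=(1-\theta)a_i+\theta b_i-k^{2(i-j)}\tau\,\theta(1-\theta),\qquad 0\le i\le j.$$
Let $\chi(s)$ be the distance from $s$ to the even integers. The components of $Sv$ are
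$$\pi_0(1/2)-\frac{\tau}{4\nu^2}\qquad\text{and}\qquad \pi_i(m/k)-\pi_{i-1}(\chi(m)), \tag{4}$$
for integers $1\le i\le j$ and $0\le m\le k$.

For $v^\circ$ take $\tau=0$ and $a_i=b_i=i+1$. Then (a) holds because $p\ge2(j+1)$. For $v(t)$ take $\tau=1$, $a_j=t^2$, $b_j=(1-t)^2$, and all other components zero, so that $\pi_j(\theta)=(\theta-t)^2$.

Given $t\in[0,1]$, define $t_j=t$ and $t_{i-1}=\chi(kt_i)$. Since $k^{i-1}t_{i-1}\equiv\pm k^it_i$ modulo 1, we have $t_0\in\{0,1\}$ when $t$ is a grid point, and $t_0=1/2$ when $t$ is a midpoint.

To prove (b), choose $v$ with $\tau=1$ and $\pi_i(\theta)=k^{2(i-j)}(\theta-t_i)^2$ for all $i$. The first expression in (4) is zero. The others equal
$$k^{2(i-1-j)}\left[(m-kt_i)^2-(\chi(m)-\chi(kt_i))^2\right],$$
which is nonnegative because $\chi$ has Lipschitz constant 1. In $v-v(t)$, the components $\tau,a_j,b_j$ vanish and the rest lie in $[0,1]$. Thus each component of $S(v-v(t))$ lies in $[-1,1]$.

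To prove (c), suppose that $Sv\ge0$. On each interval $[m/k,(m+1)/k]\subset[0,1]$, the function $\pi_i(\theta)-\pi_{i-1}(\chi(k\theta))$ is affine, since the quadratic terms cancel. It is nonnegative at the endpoints by (4), and hence throughout. At a midpoint $t$, it follows that
$$\pi_j(t)\ge\pi_{j-1}(t_{j-1})\ge\dots\ge\pi_0(1/2)\ge\frac{\tau}{4\nu^2}.$$
With $s=t(1-t)$, this says that
$$(1-t)a_j+tb_j-\Big(s+\frac1{4\nu^2}\Big)\tau\ge0.$$
At $v(t)$ the left side equals $-1/(4\nu^2)$. Since $1/(4\nu^2)\le s\le1/4$, the squared norm of its coefficient vector is at most $1-2s+4s^2\le1$. This gives (c). □

We now turn to what sign tests can achieve for an arbitrary cone. Let $L$ be a subspace of dimension at most $d$ in a Euclidean coordinate space, and let $\xi_0$ denote the subvector of $\xi$ formed by $p\ge1$ given coordinates. Define
$$K=\{\xi\in L:\xi_0\ge0\},\qquad \sigma(b)=\max\{0,-b_1,\dots,-b_p\}.$$
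By Hoffman's theorem [7], there is an $H\ge1$ such that
$$\operatorname{dist}(\xi,K)\le H\sigma(\xi_0)\quad\text{for all }\xi\in L. \tag{5}$$
On $L_0=\{\xi_0:\xi\in L\}$ define
$$\rho(b)=\min\{\|\eta\|:\eta\in L,\ b+\eta_0\ge0\}.$$
Then $\rho(\xi_0)=\operatorname{dist}(\xi,K)$ for $\xi\in L$. Consequently $\rho$ is Lipschitz continuous and positively homogeneous, and $\sigma\le\rho\le H\sigma$.

A *$\Gamma$-estimate* is a scheme of linear sign tests on $L_0$, together with a function $\tilde\rho$ that is linear on each cell and satisfies $\tilde\rho\le\rho\le\Gamma\tilde\rho$.

**Lemma 2.** *If $w\ge p^2$ and $D\ge2$, there is a $\Gamma$-estimate with $D-1$ rounds and*
$$\Gamma=1+2Hw^{-(D-2)/4}.$$

*Proof.* The first round tests all $b_i$ and all differences $b_i-b_{i'}$. On each resulting cell, $\sigma$ is linear and is either zero or positive. Where it is zero, set $\tilde\rho=0$. Elsewhere put $x=b/\sigma(b)$. This point lies in
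$$X=\{x\in L_0:\sigma(x)=1\},$$
where $1\le\rho\le H$. An affine test in $x$ is a linear test in $b$. It therefore suffices to use the remaining rounds to split $X$ into parts such that
$$\rho(x')\le\Gamma\rho(x)\quad\text{whenever $x$ and $x'$ lie in the same part}. \tag{6}$$
Indeed, we can then let $\tilde\rho(b)$ be $\sigma(b)$ times the infimum of $\rho$ on the part containing $x$.

Put $T=w^{(D-2)/4}/2$, so that $\Gamma=1+H/T$. If $T<1$, no splitting is needed. Otherwise divide $[-1,T)$ into $\lceil T(T+1)\rceil$ intervals of length at most $1/T$, and add the interval $[T,\infty)$. There are at most $4T^2=w^{(D-2)/2}$ intervals. A round allows $\lfloor w/p\rfloor$ comparisons for each coordinate, and $\lfloor w/p\rfloor+1\ge\sqrt w$. Hence $D-2$ rounds locate every $x_i$ in its interval.

Let $x$ and $x'$ have the same outcome. If $\rho(x)\ge T$, then $\rho(x')\le H\le(H/T)\rho(x)$. If $\rho(x)<T$, let $\eta$ attain $\rho(x)$. For each $i$, either $x_i'\ge T$ or $|x_i'-x_i|\le1/T$. Thus $\sigma(x'+\eta_0)\le1/T$, and
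$$\rho(x')\le\|\eta\|+\rho(x'+\eta_0)\le\rho(x)+H/T\le\Gamma\rho(x).$$
This proves (6). □

When $H$ is large, fewer rounds suffice if we use the combinatorial structure of $K$.

**Lemma 3.** *There is an absolute constant $\beta\ge1$ with the following property. If*
$$w\ge\beta(p\log 2H)^6, \tag{7}$$
*there is a 2-estimate with at most $3+8\log N/\log w$ rounds, where $N$ is defined in (2).*

*Proof.* Use the first round of Lemma 2. We must then establish (6) with $\Gamma=2$, and we may assume that $X\neq\emptyset$. For $x\in X$, put $\bar x_i=\min\{x_i,H\}$. The second round compares each $x_i$ with $H$, after which $\bar x$ is affine in $x$.

*Step 1: reduction to finitely many linear forms.* We construct a set $Y$ of at most $N^4$ vectors $y\ge0$ with $\mathbf 1^{\mathsf T}y\le H$ such that
$$\tfrac78\rho(x)\le\max_{y\in Y}\,(-y^{\mathsf T}\bar x)\le\rho(x)\quad\text{for all }x\in X. \tag{8}$$

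Define $G:\mathbf R^p\to L$ by $(Gy)^{\mathsf T}\zeta=y^{\mathsf T}\zeta_0$ for all $\zeta\in L$. Given $x=\xi_0\in X$, let $\xi+\eta$ be the projection of $\xi\in L$ onto $K$, and set $u=\eta/\|\eta\|$. Then $u^{\mathsf T}\zeta\ge0$ on $K$, and $u^{\mathsf T}(\xi+\eta)=0$. By (5), each $\zeta\in L$ satisfies
$$-u^{\mathsf T}\zeta\le\operatorname{dist}(\zeta,K)\le\max\{-(Gy)^{\mathsf T}\zeta:\ y\ge0,\ \mathbf 1^{\mathsf T}y\le H\}.$$
By separation, $u=Gy$ for some $y\ge0$ with $\mathbf 1^{\mathsf T}y\le H$. Choose a basic solution that minimizes $\mathbf 1^{\mathsf T}y$. Its support $I$ has at most $\min\{p,d\}$ elements. Since $y^{\mathsf T}(x+\eta_0)=0$, $x+\eta_0\ge0$, and $\|\eta\|\le H$, we have
$$\bar x_i=x_i=-(\eta_0)_i\quad\text{for }i\in I. \tag{9}$$

For a fixed $I$, the unit vectors $u$ obtained in this way lie in a subspace of dimension at most $|I|$. Select a maximal subset of them with mutual distances greater than $1/2$. By comparing volumes, it has at most $5^{|I|}$ elements. Let $Y$ consist of the corresponding vectors $y$, for all $I$. Since $N\ge2^{\min\{p,d\}}$, we have $|Y|\le N^4$.

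Given $x$, some $y'\in Y$ with the same support $I$ satisfies $\|Gy'-u\|\le1/2$. By (9),
$$-y'^{\mathsf T}\bar x=(Gy')^{\mathsf T}\eta\ge\tfrac78\|\eta\|.$$
Also $\bar x+\eta_0\ge0$, so $-y^{\mathsf T}\bar x\le(Gy)^{\mathsf T}\eta\le\|\eta\|$ for every $y\in Y$. This proves (8).

*Step 2: approximate evaluation of the forms.* The forms $\ell(x)=-y^{\mathsf T}\bar x$, $y\in Y$, take values in $[-H^2,H^2]$. Put $\omega(s)=\max\{1,|s|\}$. Partition this range into $m=O(p\log2H)$ intervals so that the interval containing $s$ has length at most $\omega(s)/(3p)$. A uniform grid on $[-1,1]$ and a geometric grid outside it will do.

A *box* is a subset of $X$ obtained by confining at most $p$ forms to one interval each. There are at most $M=(N^4m+1)^p$ boxes, and $\ln M=O(p^2\log2H)$ because $N\le2^p$. Call $\ell$ *settled* on a set if
$$|\ell(x')-\ell(x)|\le\tfrac12\,\omega(\ell(x)) \tag{10}$$
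for all $x$ and $x'$ in that set.

Let $\mathcal U$ be the set of forms that are not settled on the current part of $X$. We claim that one more round leaves at most $|\mathcal U|/\sqrt w$ of them unsettled. Call a box *bad* if more than $|\mathcal U|/\sqrt w$ members of $\mathcal U$ are unsettled on it. Draw $\lceil\sqrt w\ln M\rceil$ members of $\mathcal U$ independently and uniformly. For a given bad box, the probability that all of them are settled on it is less than $1/M$. Hence there is a sample that contains an unsettled form for every bad box; this is the net argument of [6]. Fix such a sample, and locate the value of each sampled form in its interval. This takes $O(\sqrt w\,p^3\log^22H)$ tests, which is at most $w$ by (7) if $\beta$ is large enough.

Let $\hat x$ be a point of the resulting part. Divide the coefficient vector of each sampled form $\ell$ by $\omega(\ell(\hat x))$. Among these scaled vectors, choose a basis of their span with maximal volume. By Cramer's rule, every scaled vector is a combination of the basis with coefficients in $[-1,1]$. The basis has at most $p$ members, and their intervals define a box $Z$ that contains the new part. For each sampled form and all $x,x'\in Z$, we obtain
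$$|\ell(x')-\ell(x)|\le\tfrac13\,\omega(\ell(\hat x)).$$
Taking $x'=\hat x$ gives $\omega(\ell(x))\ge\frac23\omega(\ell(\hat x))$, so (10) holds on $Z$. Thus $Z$ is not bad, and the claim follows.

After $1+\lfloor8\log N/\log w\rfloor$ such rounds, every form is settled. Let $\theta(x)=\max\{1,\max_\ell\ell(x)\}$, and let $x$ and $x'$ lie in the same final part. If $\ell(x)\ge-1$, then (10) gives $\ell(x')\le\frac32\theta(x)$. If $\ell(x)<-1$, it gives $\ell(x')<0$. Hence $\theta(x')\le\frac32\theta(x)$. By (8), $\frac78\rho\le\theta\le\rho$ on $X$, so (6) holds with $\Gamma=12/7<2$. □

## 3. Error estimates

We apply these results to the problem
$$\text{minimize } f(z)\quad\text{subject to}\quad g(z)\le0,\quad h(z)=0,\quad z\in\mathbf R^n, \tag{11}$$
where $g$ has $l$ components. Write $\Lambda=(\lambda,\mu)$ and $\mathcal L(z,\Lambda)=f(z)+\lambda^{\mathsf T}g(z)+\mu^{\mathsf T}h(z)$. Fix a local minimizer $z_*$ and a multiplier $\Lambda_*\in\mathcal M$. The subscripts $+$, $0$, and $-$ select the inequalities with $(\lambda_*)_i>0$, the weakly active ones with $(\lambda_*)_i=0=g_i(z_*)$, and the inactive ones.

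Throughout this section we make the assumptions of [5, Lemma 2]. The functions $f$, $g$, and $h$ are twice differentiable at $z_*$, and with $Q=\nabla_z^2\mathcal L(z_*,\Lambda_*)$, $A=\nabla g(z_*)$, and $B=\nabla h(z_*)$,
$$x^{\mathsf T}Qx>0\quad\text{whenever } x\ne0,\ Bx=0,\ A_+x=0,\ A_0x\le0. \tag{12}$$
Let
$$L=\{(\lambda,\mu):A^{\mathsf T}\lambda+B^{\mathsf T}\mu=0,\ \lambda_-=0\},$$
and define $K$ as in Section 2, using the weakly active coordinates. We call $\dim L$ the *number of dependencies*, and the least $H\ge1$ satisfying (5) the *Hoffman constant* of the problem. The set $\mathcal M$ is contained in $\Lambda_*+K$ and agrees with it near $\Lambda_*$. Therefore
$$\operatorname{dist}(\Lambda,\mathcal M)=\operatorname{dist}(\Lambda-\Lambda_*,K)\quad\text{for }\Lambda\text{ near }\Lambda_*. \tag{13}$$

The inputs of a merit function are $z$, $\Lambda$, $\nabla_z\mathcal L(z,\Lambda)$, and the values and first derivatives of $f$, $g$, and $h$ at $z$. The function itself may depend in any way on the problem and on $(z_*,\Lambda_*)$. Its distortion is defined by (1), and is infinite if (1) fails.

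The merit function of [5, Section 4] is defined as follows. Let $\bar\lambda_i=\lambda_i$ if $\lambda_i\ge\max\{0,-g_i(z)\}$, and let $\bar\lambda_i=0$ otherwise. Let $r_i=-g_i(z)$ if $\bar\lambda_i>0$ or $g_i(z)>0$, and let $r_i=0$ otherwise. With $q=-\nabla_z\mathcal L(z,\bar\lambda,\mu)$, $s=-h(z)$, and $y=(q,r,s)$, put
$$E_{HG}=\|\lambda-\bar\lambda\|+\|y\|.$$
One round of tests on $\lambda_i$, $g_i$, and $\lambda_i+g_i$ determines all the cases in this definition. For $a,b,c\ge0$,
$$\sqrt a+\sqrt b\le c\quad\Longleftrightarrow\quad a+b\le c^2\ \text{ and }\ 4ab\le(c^2-a-b)^2. \tag{14}$$
Hence $E_{HG}$ has type $(2,\max\{3l,8\})$.

**Theorem 1.** *Let $k\ge2$ and $j\ge1$ be integers, let $\nu$, $p$, and $d$ be given by (3), and let $H\ge p$. There is a strictly convex quadratic program with $p$ inequalities and three equalities, and a multiplier $\Lambda_*$, with the following properties.*

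(a) *All $p$ inequalities are weakly active, there are at most $d$ dependencies, and the Hoffman constant is at most $H$.*

(b) *The distortion of $E_{HG}$ is at most $32H$.*

(c) *If $w^{3D}\le\nu$, every merit function of type $(D,w)$ has distortion at least $H/(2p^2\nu^2)$.*

*Proof.* Take $S$, $C$, $v^\circ$, and $v(t)$ from Proposition 1. Choose $R>0$ so that $\xi^\circ=(\mathbf 1,RCv^\circ)$ has norm $H$. Since $H\ge p\ge4$ and $\|Cv^\circ\|\le p/\sqrt2$, we have $R\ge H/p$. Let
$$L=\{(Sv,RCv):v\in\mathbf R^d\}\subset\mathbf R^{p+3}.$$
This is a proper subspace because $d<p+3$. Let the columns of $J$ be an orthonormal basis of $L^\perp$. Denote the first $p$ rows of $J$ by $A$ and the last three by $B$. The program is
$$\text{minimize }\ \frac{\|z\|^2}{2H}\quad\text{subject to}\quad Az\le0,\quad Bz=0.$$
Its solution is $z_*=0$, its multiplier set is $K=\{(\lambda,\mu)\in L:\lambda\ge0\}$, and we take $\Lambda_*=0$. For $\xi\in L$ we have $\xi+\sigma(\xi_0)\xi^\circ\in K$. This gives (5) and proves (a).

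For (b), let $(z,\Lambda)$ be arbitrary and put $u=-(Az+r)\ge0$. From $(\xi^\circ)^{\mathsf T}Jz=0$ we get
$$\mathbf 1^{\mathsf T}u=-(\xi^\circ)^{\mathsf T}(r,s)\le H\|y\|.$$
Consequently,
$$\|z\|=\|Jz\|\le\|u\|+\|(r,s)\|\le2H\|y\|.$$
With $\bar\Lambda=(\bar\lambda,\mu)$, it follows that
$$\operatorname{dist}(\bar\Lambda,L)=\|J^{\mathsf T}\bar\Lambda\|=\|q+z/H\|\le3\|y\|.$$
Since $\bar\lambda\ge0$, the projection $\xi$ of $\bar\Lambda$ onto $L$ has $\sigma(\xi_0)\le3\|y\|$. By (5), $\operatorname{dist}(\bar\Lambda,K)\le6H\|y\|$. Hence $e\le8HE_{HG}$.

For the opposite bound, let $\hat\Lambda$ be the projection of $\Lambda$ onto $K$. If $\bar\lambda_i\ne\lambda_i$, then $\bar\lambda_i=0$, and either $\lambda_i<0\le\hat\lambda_i$ or $0\le\lambda_i<-(Az)_i$. Thus $\|\lambda-\bar\lambda\|\le e$. Also $\|(r,s)\|\le\|z\|\le e$, and $J^{\mathsf T}\hat\Lambda=0$ gives
$$\|q\|\le\|z\|+\|\bar\Lambda-\hat\Lambda\|\le2e.$$
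Therefore $E_{HG}\le4e$, which proves (b).

For (c), suppose that $E$ has type $(D,w)$ and satisfies (1). Consider the curve
$$z=0,\qquad\Lambda=\delta\,(Sv(t),RCv(t)),\qquad 0\le t\le1,$$
with $\delta>0$ so small that (1) holds along it. All inputs are polynomials in $t$ of degree at most 2. By Proposition 1, $e\le\delta\sqrt p$ at the grid points, and $e\ge\delta R/(4\nu^2)$ at the midpoints. Lemma 1 yields $c_1R/(4\nu^2)\le c_2\sqrt p$. Since $R\ge H/p$ and $\sqrt p\ge2$, we conclude that $c_2/c_1\ge H/(2p^2\nu^2)$. □

Taking $k=2$ and $j=\lceil3D\log w\rceil$ gives a program with $O(D\log w)$ constraints on which the possible gain over $E_{HG}$ is at most $64p^2\nu^2=w^{O(D)}$, however large $H$ is. Higher derivatives would not help as inputs, since they are constant on the curve used in the proof. The lower bound also extends, up to a constant factor, to any function within constant factors of one of type $(D,w)$. This covers the Fischer–Burmeister residual, which is equivalent to the minimum residual up to absolute constants [20].

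We next show that everything in the distortion other than the Hoffman constant can be removed by linear algebra, and that further rounds reduce the Hoffman constant itself. The linear step is in the spirit of methods that pass to the active constraints, such as [22].

**Theorem 2.** *Suppose that (12) holds, and that the problem has at most $p$ weakly active constraints, at most $d$ dependencies, and Hoffman constant at most $H$.*

(a) *If $p=0$ or $d=0$, some merit function of type $(1,8)$ has distortion 1.*

(b) *If $w\ge p^2$ and $D\ge2$, some merit function of type $(D,w)$ has distortion at most $1+2Hw^{-(D-2)/4}$.*

(c) *If (7) holds and $D\ge4+8\log N/\log w$, some merit function of type $(D,w)$ has distortion at most 2.*

*These functions depend on the problem only through $Q$, $A$, $B$, and the three index sets.*

*Proof.* Consider the linear map
$$\mathcal A(x,\lambda,\mu)=(Qx+A^{\mathsf T}\lambda+B^{\mathsf T}\mu,\ A_+x,\ A_0x,\ Bx,\ \lambda_-).$$
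If $\mathcal A(x,\lambda,\mu)=0$, then multiplying the first block by $x^{\mathsf T}$ gives $x^{\mathsf T}Qx=0$, so $x=0$ by (12). Hence the kernel of $\mathcal A$ is $\{0\}\times L$. By the differentiability assumption, as $(z,\Lambda)\to(z_*,\Lambda_*)$,
$$(\nabla_z\mathcal L(z,\Lambda),\ g_+(z),\ g_0(z),\ h(z),\ \lambda_-)=\mathcal A(z-z_*,\Lambda-\Lambda_*)+o(\|z-z_*\|).$$
Apply the pseudoinverse of $\mathcal A$ to the left side, and call the result $(\tilde x,\tilde\zeta)$. Then
$$(\tilde x,\tilde\zeta)=(z-z_*,\zeta)+o(\|z-z_*\|),$$
where $\zeta$ is the component of $\Lambda-\Lambda_*$ orthogonal to $L$.

By (13),
$$\operatorname{dist}(\Lambda,\mathcal M)^2=\|\zeta\|^2+\rho(\lambda_0-\zeta_0)^2,$$
where the last term is absent if $K=L$. Let $\tilde b$ be the orthogonal projection of $\lambda_0-\tilde\zeta_0$ onto $L_0$. Since $\rho$ is Lipschitz continuous,
$$\|\tilde x\|+\big(\|\tilde\zeta\|^2+\rho(\tilde b)^2\big)^{1/2}=(1+o(1))\,e(z,\Lambda). \tag{15}$$

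The vectors $\tilde x$, $\tilde\zeta$, and $\tilde b$ are linear in the inputs. If $K=L$, the left side of (15) has type $(1,8)$ by (14), and has distortion 1. This covers (a). Otherwise replace $\rho$ in (15) by the function $\tilde\rho$ of a $\Gamma$-estimate. The resulting merit function has distortion at most $\Gamma$, and by (14) one further round compares it with any threshold. Parts (b) and (c) now follow from Lemmas 2 and 3. □

To compare the two theorems, fix $p,d\ge5$ and $H\ge1$. For each problem satisfying the hypotheses of Theorem 2, take the infimum of the distortions of its merit functions of type $(D,w)$. Let $\Gamma_*(D,w)$ be the supremum of these infima over all such problems.

**Corollary 1.** *If $w^{54D}\le N$, then*
$$\Gamma_*(D,w)\ge Hw^{-27D}. \tag{16}$$
*If $w\ge p^2$ and $D\ge2$, then $\Gamma_*(D,w)\le1+2Hw^{-(D-2)/4}$. If (7) holds, the least $D$ with $\Gamma_*(D,w)\le2$ lies between two positive absolute multiples of (2).*

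*Proof.* Put $d'=\min\{p,d\}$, $j'=\lfloor d'/5\rfloor$, and $k'=\lfloor p/j'\rfloor-2\ge3$. Then $j'(k'+1)+1\le p$ and $2j'+3\le d$. Moreover, $d'\le9j'$ and $3p/d'\le p/j'\le(k')^2$, so
$$N\le(3p/d')^{d'}\le(k')^{18j'}.$$

Suppose that $w^{54D}\le N$, and set $W=w^{3D}$. Then $W\le(k')^{j'}$. Let $k=\min\{k',W\}$, and let $j$ be the least integer with $k^j\ge W$. Then $1\le j\le j'$, and $\nu=k^j$ lies in $[W,W^2]$. The number $p_1=j(k+1)+1$ is at most $p$ and at most $2\nu$. Hence
$$2p_1^2\nu^2\le8W^8\le W^9.$$
If $H\ge W^9$, Theorem 1 with these $k$ and $j$ gives (16). If $H<W^9$, then (16) holds because every distortion is at least 1.

The upper bound on $\Gamma_*$ is Theorem 2(b). Under (7), parts (b) and (c) of that theorem give $\Gamma_*\le2$ as soon as
$$D\ge\min\Big\{2+\frac{4\log2H}{\log w},\ \ 4+\frac{8\log N}{\log w}\Big\}.$$
Conversely, if $\Gamma_*\le2$, then by (16) either $54D\log w>\log N$ or $27D\log w\ge\log H-1$. Together with $D\ge1$, this proves the last assertion. □

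For example, let $d=p$ and $H=2^p$. If $w$ is a sufficiently large fixed power of $p$, distortion 2 takes $\Theta(p/\log p)$ rounds. If the number of rounds is fixed, $w$ must be exponential in $p$. We have not tried to optimize the constants in the exponents.

## 4. An application

The difficulty in Theorem 1 lies in the multipliers. The same cone also limits estimates of the primal error, when these must hold uniformly in the linear term of a quadratic program, as in [5, Lemma 3]. Consider
$$\text{minimize }\ \tfrac12z^{\mathsf T}Qz-\varphi^{\mathsf T}z\quad\text{subject to}\quad z\ge0,\quad z\in\mathbf R^p, \tag{17}$$
where $Q$ is symmetric with eigenvalues in $[1,\kappa]$. Denote the solution by $z(\varphi)$. A merit function may now depend arbitrarily on $Q$, and its inputs are $(z,\varphi)$. We define its distortion as in (1), with $e=\|z-z(\varphi)\|$ and with $(z,\varphi)$ near $(0,0)$.

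Without the bounds, $\|z-Q^{-1}\varphi\|$ would equal the error. With the bounds, the classical estimate (see [16]) is
$$E_1=\|\min\{z,(Qz-\varphi)/\kappa\}\|.$$
This is the length of a projected gradient step. That step is a contraction with factor $1-1/\kappa$ and fixed point $z(\varphi)$, so $e/\kappa\le E_1\le2e$. Thus $E_1$ has type $(2,\max\{p,8\})$ and distortion at most $2\kappa$.

**Theorem 3.** *Let $\nu$ and $p$ be given by (3), and let $\kappa\ge1$. There is a symmetric matrix $Q$ with eigenvalues in $\{1,\kappa\}$ such that, if $w^{3D}\le\nu$, every merit function of type $(D,w)$ for (17) has distortion at least $\kappa/(16p^3\nu^4)$.*

*Proof.* In the notation of Proposition 1, let $P$ be the orthogonal projector onto $V=\{Sv:Cv=0\}$. Set
$$Q=I+(\kappa-1)P,\qquad\epsilon=\frac1{8p\nu^2},\qquad\varphi(t)=-Sv(t)-\epsilon\mathbf 1.$$
The solution $x=z(\varphi(t))$ satisfies
$$x\ge0,\qquad Qx\ge\varphi(t),\qquad x^{\mathsf T}Qx=\varphi(t)^{\mathsf T}x.$$

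If $t$ is a grid point, take $v$ from Proposition 1(b) and put $a=S(v-v(t))$. Then $a\in V$, $\|a\|\le\sqrt p$, and $\varphi(t)\le a-\epsilon\mathbf 1$. Hence
$$\kappa\|Px\|^2\le x^{\mathsf T}Qx\le\sqrt p\,\|Px\|-\epsilon\|x\|.$$
Since $\sqrt p\,s-\kappa s^2\le p/(4\kappa)$ for all real $s$, we obtain $\|x\|\le p/(4\kappa\epsilon)$.

If $t$ is a midpoint, write $(\kappa-1)Px=Sv'$ with $Cv'=0$. The relations $Qx\ge\varphi(t)$, $x\le\|x\|\mathbf 1$, and $Sv^\circ=\mathbf 1$ give
$$S\big(v(t)+v'+(\epsilon+\|x\|)v^\circ\big)\ge0.$$
By Proposition 1(a) and (c), $(\epsilon+\|x\|)p\ge1/(4\nu^2)$, so $\|x\|\ge\epsilon$.

Finally, $z(\delta\varphi)=\delta z(\varphi)$ for $\delta>0$. Applying Lemma 1 to the curve $(z,\varphi)=(0,\delta\varphi(t))$, with $\delta$ small, we find that
$$\frac{c_2}{c_1}\ge\frac{4\kappa\epsilon^2}{p}=\frac{\kappa}{16p^3\nu^4}.$$
□

With $k=2$, the restriction in Theorem 3 reads $9D\log w\le p-1$. In this range, the best worst-case distortion grows at least linearly with the condition number $\kappa$, whatever preconditioning is used. This is the rate already attained by the unpreconditioned residual $E_1$.

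## References

1. Amenta, N., Ziegler, G.M. (1999): Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90
2. Ben-Tal, A., Nemirovski, A. (2001): On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205
3. Chen, X., Xiang, S. (2006): Computation of error bounds for P-matrix linear complementarity problems. Math. Program. **106**, 513–525
4. Facchinei, F., Fischer, A., Kanzow, C. (1998): On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32
5. Hager, W.W., Gowda, M.S. (1999): Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192
6. Haussler, D., Welzl, E. (1987): ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151
7. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Natl. Bureau Standards **49**, 263–265
8. Izmailov, A.F., Solodov, M.V. (2012): Stabilized SQP revisited. Math. Program. **133**, 93–120
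9. Kane, D.M., Lovett, S., Moran, S. (2018): Generalized comparison trees for point-location problems. arXiv:1804.08237
10. Li, W. (1993): The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program. Linear Algebra Appl. **187**, 15–40
11. Li, X., Liu, K., You, K. (2026): APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862
12. Liu, Y., Pan, S. (2018): Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions. arXiv:1802.01277
13. Mangasarian, O.L., Ren, J. (1994): New improved error bounds for the linear complementarity problem. Math. Program. **66**, 241–255
14. Meiser, S. (1993): Point location in arrangements of hyperplanes. Inform. Comput. **106**, 286–303
15. Mulmuley, K. (1999): Lower bounds in a parallel model without bit operations. SIAM J. Comput. **28**, 1460–1509
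16. Pang, J.-S. (1987): A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**, 474–484
17. Peña, J.F. (2023): An easily computable upper bound on the Hoffman constant for homogeneous inequality systems. arXiv:2302.02193
18. Peña, J., Vera, J.C., Zuluaga, L.F. (2021): New characterizations of Hoffman constants for systems of linear constraints. Math. Program. **187**, 79–109
19. Telgarsky, M. (2016): Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539
20. Tseng, P. (1996): Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37
21. Valiant, L.G. (1975): Parallelism in comparison problems. SIAM J. Comput. **4**, 348–355
22. Wright, S.J. (2005): An algorithm for degenerate nonlinear programming with rapid local convergence. SIAM J. Optim. **15**, 673–696
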